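# A Hautus Test Decides Quadratic Stabilization from Noisy Closed Trajectories up to a Sharp Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller synthesis based on the matrix S-lemma is exact only among designs that use one gain and one quadratic Lyapunov function for all plants consistent with the data. We bound the cost of this restriction for autoregressive systems, under an energy bound on the disturbance and rank conditions on the data.

Let $d$ be the rank of the state data matrix, and suppose that the recorded trajectory ends at rest or where it began. We prove that a Hautus test on the data is necessary for quadratic stabilization, and that it becomes sufficient when the noise energy bound is multiplied by $d+1$. This factor is sharp. Thus, if the synthesis fails, the enlarged bound admits a consistent model, possibly complex, which no controller can stabilize. A single Riccati gain, independent of the noise model, attains the factor.

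For other trajectories the factor acquires an explicit boundary term. For real constant coefficients we obtain bounds that also involve a quality factor of the data, with optimal exponents.

## I. INTRODUCTION

This paper concerns the stabilization of an unknown autoregressive (AR) system

$$
y(t)+\sum_{k=1}^{l}A_ky(t-k)=\sum_{k=0}^{l}B_ku(t-k)+B_ww(t) \tag{1}
$$

from a finite record of the input $u$ and the output $y$. The disturbance $w$ is not measured, but $B_w$ and an energy bound on $w$ are known.

The plants that explain such a record form a matrix ellipsoid. The matrix S-lemma and Petersen's lemma turn robust synthesis over this set into a linear matrix inequality (LMI) [3]–[6]. Kristović, Jokić and Lazar [1], [2] obtained such conditions for dissipativity and $H_2$ performance without requiring the plant order to equal the number of outputs times the lag. They did so by restricting the model to the subspace spanned by the recorded states.

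These conditions are nonconservative relative to a fixed linear controller and a common quadratic storage function. Two questions remain:

*i*) If the LMI is infeasible, are the data inadequate, or could a higher-order, nonlinear or adaptive controller tolerate far more noise?

*ii*) Which property of the recorded signals decides feasibility?

No controller can succeed if some consistent plant is unstabilizable. For exact data, stabilizability of all consistent plants is characterized by a Hautus test, and it does not imply the existence of a common gain [7]. Noisy versions of such tests appear in [8]. For scalar systems, [9] determines the noise limits of bounded experiments and finds that individual stabilizability tolerates more noise than a common gain. The model-based counterpart is the distance to unstabilizability [10]–[12].

Passing from a test at each frequency to one causal controller is a matrix corona problem, whose constants can be exponential in the dimension [13]. Section V-C shows an exponential gap for data collected in separate experiments.

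We show that the gap is small when the data come from one trajectory that is *closed*, meaning that it ends at rest or where it began. One period of a periodic record is an example. Let $X_0$ and $X_1$ be the $d\times N$ matrices of current and next states, $E$ the disturbance input matrix, and $\Phi$ the energy bound. Under the rank conditions of Section III,

$$
\begin{aligned}
&(X_1-zX_0)(X_1-zX_0)^*\succ(d+1)E\Phi E^\top\quad\text{for all }|z|=1\\
\Longrightarrow\ &\text{the data are informative for quadratic stabilization}\\
\Longrightarrow\ &(X_1-zX_0)(X_1-zX_0)^*\succ E\Phi E^\top\quad\text{for all }|z|=1.
\end{aligned}\tag{2}
$$

This answers (*ii*) up to a sharp factor: the state record must dominate the noise after any one frequency has been filtered out. Regarding (*i*), we prove the following under the same conditions.

- If the LMI fails, the ellipsoid dilated by $\sqrt{d+1}$ contains an unstabilizable plant. Here we allow complex coefficient errors, or alternatively real dynamic ones. The LMI always guards against both kinds.
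- For real constant coefficients, let $\eta$ be the ratio of frequency to bandwidth of the critical signal in the record. The dilation is then at most $(1+6\sqrt\eta)\sqrt{d+1}$ against linear time-invariant (LTI) controllers of any order that use past measurements. It is at most $(1+\eta)\sqrt{d+1}$ against all controllers. Both exponents of $\eta$ are optimal, so no bound in terms of $d$ alone exists in this case.
- The factor $\sqrt{d+1}$ is attained by the linear quadratic (LQ) gain of the least-squares model, with the inverse data Gramian as weight.

We also treat trajectories that are not closed, and we bound $H_\infty$ and $H_2$ performance for the data-normalized output. We make no claim about optimal levels for arbitrary performance outputs. To our knowledge, (2) is the first such equivalence whose factor is independent of the plant, the input and the signal-to-noise ratio.

The inverse Gramian weight is known as a regularizer in data-driven LQ control [14], [15]. Comparing causal and noncausal controllers at each frequency is the method of competitive control [16], [17]. Conformal mapping for real uncertainty goes back to the gain margin problem [18]. The new step is a trace identity in which the shift structure of the data cancels the Riccati solution.

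*Notation.* We write $M^*$, $M^\dagger$ and $\|M\|$ for the conjugate transpose, pseudoinverse and spectral norm, and $|v|$ for the Euclidean norm. The unit circle is $\mathbb T$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. For symmetric $M$, the matrix $M_+$ is obtained by replacing its negative eigenvalues by zero. Vertical stacking is denoted by $\operatorname{col}$.

## II. PRELIMINARIES

### A. Quadratic stability

The following is standard [19], [20].

**Lemma 2.1.** Let $A_0,D,C_0$ be real matrices and $r\ge0$. There exists $P\succ0$ such that $(A_0+D\Delta C_0)P(A_0+D\Delta C_0)^\top\prec P$ for all real $\Delta$ with $\|\Delta\|\le r$ if and only if $A_0$ is Schur and

$$r\,\|C_0(zI-A_0)^{-1}D\|_\infty<1 .$$

In that case the loop is also stable for every complex matrix $\Delta$, and every stable LTI system $\Delta$, of norm at most $r$.

### B. Linear quadratic control

We use the Riccati equation in completed-square form; see, e.g., [21].

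**Lemma 2.2.** Let $(A,B)$ be stabilizable, $\Theta=(A\ \ B)$, $J=(I\ \ 0)$ and $G\succ0$. The LQ problem with stage cost $v^\top G^{-1}v$, where $v=\operatorname{col}(x,u)$, has optimal cost $x(0)^\top Vx(0)$ with $V\succ0$, and a stabilizing optimal gain $K$. For some $R\succ0$,

$$
G^{-1}+\Theta^\top V\Theta=J^\top VJ+C^\top C,\qquad C=R^{1/2}(-K\ \ I).\tag{3}
$$

### C. Functions omitting two real rays

**Lemma 2.3.** Let $f$ be a real, stable, strictly proper rational function which takes no real value of modulus at least one on $|z|>1$. Then

$$|f(z)|\le\max\Big\{1,\ \frac{2|\operatorname{Im}z|}{|z|^2-1}\Big\}\qquad\text{for }|z|>1.$$

*Proof.* The principal root $\varphi=((1+f)/(1-f))^{1/2}$ is analytic, has positive real part, and is positive for real $z$. In the variable $\zeta=(z+1)/(z-1)$, it maps the right half-plane into itself and the positive axis into itself.

Hyperbolic distance to that axis increases with the modulus of the argument. The Schwarz–Pick lemma therefore gives

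$$|\tan\arg\varphi|\le|\tan\arg\zeta|=\frac{2|\operatorname{Im}z|}{|z|^2-1}.$$

Finally, $f=\tanh(a+jb)$ with $a+jb=\log\varphi$, so

$$|f|^2=\frac{\sinh^2a+\sin^2b}{\sinh^2a+\cos^2b}\le\max\{1,\tan^2b\}.\qquad\blacksquare$$

## III. PROBLEM DEFINITION

### A. The plant and the known data

In (1), let $y(t)\in\mathbb R^p$ and $u(t)\in\mathbb R^m$, and let $B_w$ have full column rank. With

$$\chi(t)=\operatorname{col}(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)),$$

the plant has a realization $\chi(t+1)=A_z\chi(t)+B_zu(t)+B_\chi w(t)$, where $B_\chi=\operatorname{col}(B_w,0)$.

Let $X$, $X_+$, $U$ and $W$ have the columns $\chi(t)$, $\chi(t+1)$, $u(t)$ and $w(t)$, respectively, for $t=0,\dots,N-1$. Only $W$ is unknown. The record is *closed* if $\chi(N)=\chi(0)$ or $\chi(N)=0$.

### B. Assumptions and the data-driven realization

Following [1], let the columns of $X_s$ be an orthonormal basis of $\operatorname{im}X$, and let $d=\operatorname{rank}X\le(p+m)l$. Define

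$$X_0=X_s^\top X,\quad X_1=X_s^\top X_+,\quad E=X_s^\top B_\chi,\quad Z=\operatorname{col}(X_0,U),\quad G=ZZ^\top.$$

**Assumption 3.1.** The images of $X_+$ and $B_\chi$ lie in $\operatorname{im}X$, and $Z$ has full row rank.

This follows from the data assumptions of [1]. It also holds whenever $\operatorname{col}(X,U)$ has full row rank. No relation between the plant order and $pl$ is imposed.

**Assumption 3.2.** $WW^\top\preceq\Phi$ for a known matrix $\Phi$.

Since $(A_zX_s\ \ B_z)Z=X_+-B_\chi W$, Assumption 3.1 makes $\operatorname{im}X$ invariant under the plant. On this subspace, $x=X_s^\top\chi$ and $v=\operatorname{col}(x,u)$ satisfy

$$
x(t+1)=\Theta v(t)+Ew(t),\qquad X_1=\Theta Z+EW,\tag{4}
$$

where $\Theta=(A\ \ B)$ is unknown and $E$ has full column rank. As in [1], stability refers to this realization, and a gain $u=Kx$ is an AR output-feedback controller of lag $l$.

From now on we use only (4), the ranks of $Z$ and $E$, and Assumption 3.2. The results therefore apply equally to input-state data.

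### C. The set of plants consistent with data

Define the least-squares model, its residual and the unused part of the noise bound by

$$\hat\Theta=(\hat A\ \ \hat B)=X_1Z^\dagger,\qquad E\hat W=X_1-\hat\Theta Z,\qquad S=\Phi-\hat W\hat W^\top\succeq0.$$

Put $D=ES^{1/2}$. We exclude the trivial case $S=0$, in which the data determine the plant.

The solutions of the data equation in (4) are $\Theta=\hat\Theta+E\Lambda$ and $W=\hat W-\Lambda Z$, with $\Lambda$ arbitrary. Since $\hat WZ^\top=0$, they satisfy $WW^*=\hat W\hat W^\top+\Lambda G\Lambda^*$. Hence the plants consistent with the bound $\hat W\hat W^\top+r^2S$ form the set

$$
\Sigma_r=\{\hat\Theta+D\Delta G^{-1/2}:\ \Delta\text{ real},\ \|\Delta\|\le r\}.\tag{5}
$$

The given bound $\Phi$ corresponds to $r=1$. For $r\ge1$, all members of $\Sigma_r$ are consistent with the bound $r^2\Phi$. Every member realizes an AR model, because adding $E\Lambda$ to $\Theta$ amounts to adding $B_w\Lambda v(t)$ to the right side of (1).

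We write $\Sigma_r^{\mathbb C}$ for the set (5) with complex $\Delta$. We write $\Sigma_r^{\rm dyn}$ when $\Delta$ is a real, causal, stable LTI system with $\|\Delta\|_\infty\le r$.

### D. The control problem

Each radius below is the supremum of those $r\ge0$ for which the stated property holds, with $\sup\emptyset=0$.

| Radius | Property |
|---|---|
| $r_Q$ | One gain stabilizes $\Sigma_r$ with a common quadratic Lyapunov function. |
| $r_L$ | One real causal LTI controller from $x$ to $u$, of any order, stabilizes $\Sigma_r$. |
| $r_{\mathbb R}$ | Every member of $\Sigma_r$ is stabilizable. |
| $r_{\mathbb C}$ | Every member of $\Sigma_r^{\mathbb C}$ is stabilizable. |

Clearly $r_Q\le r_L\le r_{\mathbb R}$, and Lemma 2.1 gives $r_Q\le r_{\mathbb C}\le r_{\mathbb R}$. The last two radii limit all controllers, including those that are told the true plant. If $(\hat A,\hat B)$ is not stabilizable, all four radii vanish.

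By Lemma 2.1, the data are informative for quadratic stabilization exactly when $r_Q>1$. Since $\Sigma_1$ is compact, this is also exactly when a common quadratic storage function certifies some finite $H_\infty$ or $H_2$ level, as required in [1].

**Problem 3.3.** Bound $r_L$, $r_{\mathbb R}$ and $r_{\mathbb C}$ in terms of $r_Q$, and construct a controller which attains the bounds.

## IV. CONTROLLER SYNTHESIS AND ITS CONSERVATISM

Let $J=(I_d\ \ 0)$, $F(z)=zJ-\hat\Theta$ and

$$
H(z)=F(z)GF(z)^*=(X_1-zX_0)(X_1-zX_0)^*-E\hat W\hat W^\top E^\top.\tag{6}
$$

The matrix $H(z)$ is singular exactly at the uncontrollable eigenvalues of $(\hat A,\hat B)$. Except in Corollary 4.3, we therefore assume that $H(z)\succ0$ on $\mathbb T$. Define the *Hautus radius* $r_H$ by

$$1/r_H=\max_{z\in\mathbb T}\|H(z)^{-1/2}D\|.$$

Then $H(z)\succ r^2DD^\top$ holds on all of $\mathbb T$ if and only if $r<r_H$.

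Fix a *critical pair* $z_0\in\mathbb T$, $\xi\in\mathbb C^d$, by which we mean that $\xi^*H(z_0)\xi=r_H^2$ and $|D^\top\xi|=1$. Take $\xi$ real if $z_0$ is real. Put

$$g=D^\top\xi,\qquad\rho^*=\xi^*F(z_0)G^{1/2},$$

so that $|g|=1$ and $|\rho|=r_H$.

The trajectory structure enters through the matrix

$$
\begin{aligned}
\Omega&=\hat\Theta G\hat\Theta^\top-X_0X_0^\top\\
&=x(N)x(N)^\top-x(0)x(0)^\top-E\hat W\hat W^\top E^\top .
\end{aligned}\tag{7}
$$

The second line follows from $\hat WZ^\top=0$ and from telescoping $X_1X_1^\top-X_0X_0^\top$. We measure the positive part of $\Omega$ by

$$\tau=\operatorname{tr}\big(\Gamma^{1/2}\Omega\Gamma^{1/2}\big)_+,\qquad\Gamma=\frac1{2\pi}\int_0^{2\pi}H(e^{j\omega})^{-1}d\omega .$$

Closed records have $\Omega\preceq0$ and $\tau=0$. In general, $\tau\le x(N)^\top\Gamma x(N)$. In particular, $\tau=O(1/N)$ for bounded records with $H(z)\succeq cNI$ on $\mathbb T$, where $c>0$ is fixed.

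**Lemma 4.1.** Each of $\Sigma^{\mathbb C}_{r_H}$ and $\Sigma^{\rm dyn}_{r_H}$ contains a plant with the uncontrollable eigenvalue $z_0$. Hence $r_{\mathbb C}\le r_H$. Equality holds if $\Omega\preceq0$.

*Proof.* The matrix $\Delta=g\rho^*$ has norm $r_H$ and satisfies $\xi^*(F(z_0)-D\Delta G^{-1/2})=0$. This proves the complex case. It also proves the dynamic case when $z_0=\pm1$, since $\Delta$ is then real.

For nonreal $z_0$ we use the usual all-pass construction [21]. Write $g=c_1a_1+c_2a_2$ and $\bar\rho=c_3b_1+c_4b_2$, with $|c_k|=1$ and real vectors $a_1\perp a_2$, $b_1\perp b_2$. Each $c_k$ is the value at $z_0$ of a function $\phi_k$ of the form $\pm1$ or $\pm(1-\alpha z)/(z-\alpha)$, with $-1<\alpha<1$. Then

$$\Delta(z)=(\phi_1a_1+\phi_2a_2)(\phi_3b_1+\phi_4b_2)^\top$$

is real and stable, has norm $r_H$, and equals $g\rho^*$ at $z_0$. Take a stable realization $(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ with state $x_\Delta$. Substitution shows that

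$$\ell=\xi^*x+g^*C_\Delta(z_0I-A_\Delta)^{-1}x_\Delta$$

satisfies $\ell(t+1)=z_0\ell(t)$ for $w=0$ and every input.

Now let $\Omega\preceq0$, and take $\psi\ne0$ and $z\in\mathbb T$. Since $|\psi^*\hat\Theta Z|\le|\psi^*X_0|$, the function

$$t\mapsto\psi^*H(tz)\psi=|tz\,\psi^*X_0-\psi^*\hat\Theta Z|^2$$

is nondecreasing for $t\ge1$. For $r<r_H$ and all $|z|\ge1$, we thus have $|\psi^*F(z)G^{1/2}|>r|\psi^*D|$. Every member of $\Sigma_r^{\mathbb C}$ therefore passes the Hautus stabilizability test. $\blacksquare$

When $(\hat A,\hat B)$ is stabilizable, let $V$, $K_\star$ and $C$ be given by Lemma 2.2 for $\hat\Theta$ and $G$. Define

$$T(z)=\operatorname{col}(I,K_\star)(zI-\hat A-\hat BK_\star)^{-1},\qquad\kappa=d+1+\operatorname{tr}(V\Omega).$$

Neither $B_w$ nor $\Phi$ is needed to compute $K_\star$ and $\kappa$.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold, with $H\succ0$ on $\mathbb T$.

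*i*) If $(\hat A,\hat B)$ is stabilizable, then $\kappa\ge1$ and

$$T(z)^*G^{-1}T(z)\preceq\kappa H(z)^{-1}\quad\text{for all }z\in\mathbb T.\tag{8}$$

The gain $K_\star$ quadratically stabilizes $\Sigma_r$ for every $r<r_H/\sqrt\kappa$, and

$$r_H/\sqrt\kappa\ \le\ r_Q\ \le\ r_{\mathbb C}\ \le\ r_H.\tag{9}$$

*ii*) If $\tau<1$, then $(\hat A,\hat B)$ is stabilizable and $\kappa\le(d+1)/(1-\tau)$. In particular, $\kappa\le d+1$ for closed records.

*Proof of Theorem 4.2.* To prove (*i*), multiply (3) by $G$ and take the trace. Since $JGJ^\top=X_0X_0^\top$, we obtain

$$\operatorname{tr}(CGC^\top)=d+m+\operatorname{tr}(V\Omega)=m+\kappa-1.\tag{10}$$

Fix $z\in\mathbb T$ and omit it from the notation. The square matrix $\operatorname{col}(F,C)$ is invertible, because $\hat A+\hat BK_\star$ is Schur. As $FT=I$ and $CT=0$, its inverse has the form $(T\ \ \Psi)$, where $F\Psi=0$ and $C\Psi=I$.

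Multiply (3) by $\Psi^*$ on the left and $\Psi$ on the right. We have $\hat\Theta\Psi=zJ\Psi$ and $|z|=1$, so the terms containing $V$ cancel. This leaves $\Psi^*G^{-1}\Psi=I$. Consequently,

$$
\begin{pmatrix}H&FGC^\top\\ CGF^*&CGC^\top\end{pmatrix}^{-1}
=\begin{pmatrix}T^*G^{-1}T&T^*G^{-1}\Psi\\ \Psi^*G^{-1}T&I\end{pmatrix}.\tag{11}
$$

Let $Y=H^{-1/2}FGC^\top$. The Schur complement formula for the lower right block of (11) gives

$$CGC^\top=I+Y^*Y.$$

By (10), $\operatorname{tr}(Y^*Y)=\kappa-1$. The formula for the upper left block gives

$$
\begin{aligned}
T^*G^{-1}T&=H^{-1/2}\big(I-Y(I+Y^*Y)^{-1}Y^*\big)^{-1}H^{-1/2}\\
&=H^{-1/2}(I+YY^*)H^{-1/2}.
\end{aligned}
$$

Since $YY^*\preceq\operatorname{tr}(Y^*Y)I$, inequality (8) follows.

By (8), $\|G^{-1/2}TD\|_\infty\le\sqrt\kappa/r_H$. Lemma 2.1 now proves the assertion about $K_\star$ and the first inequality in (9). The other two follow from Lemmas 2.1 and 4.1.

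To prove (*ii*), put $\tilde\Omega=\Gamma^{-1/2}(\Gamma^{1/2}\Omega\Gamma^{1/2})_+\Gamma^{-1/2}$. Then $\tilde\Omega\succeq0$, $\tilde\Omega\succeq\Omega$ and $\operatorname{tr}(\Gamma\tilde\Omega)=\tau$.

Suppose that $(\hat A,\hat B)$ is not stabilizable. Since $H\succ0$ on $\mathbb T$, there are $|\lambda|>1$ and $\psi$ with $\psi^*F(\lambda)=0$ and $|\psi^*X_0|=1$. They satisfy

$$\psi^*\Omega\psi=|\lambda|^2-1,\qquad\psi^*H(z)\psi=|z-\lambda|^2.$$

The Cauchy–Schwarz inequality gives $H(z)^{-1}\succeq\psi\psi^*/|z-\lambda|^2$. Integration over $\mathbb T$ yields $\Gamma\succeq\psi\psi^*/(|\lambda|^2-1)$. Hence $\tau\ge\psi^*\tilde\Omega\psi/(|\lambda|^2-1)\ge1$, a contradiction.

Thus (*i*) applies. The matrix $V$ represents the closed-loop LQ cost, so Parseval's identity and (8) give

$$V=\frac1{2\pi}\int_0^{2\pi}T^*G^{-1}T\,d\omega\preceq\kappa\Gamma .$$

It follows that $\kappa\le d+1+\operatorname{tr}(V\tilde\Omega)\le d+1+\kappa\tau$, which proves (*ii*). $\blacksquare$

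**Corollary 4.3.** Let Assumptions 3.1 and 3.2 hold, and let the record be closed. Then (2) holds. If the data are not informative for quadratic stabilization, each of $\Sigma^{\mathbb C}_{\sqrt{d+1}}$ and $\Sigma^{\rm dyn}_{\sqrt{d+1}}$ contains a plant with an uncontrollable eigenvalue on $\mathbb T$.

*Proof.* By (6), the first condition in (2) implies $H\succ(d+1)DD^\top$ on $\mathbb T$. Thus $r_H>\sqrt{d+1}$, and $r_Q>1$ by Theorem 4.2.

If $r_Q>1$, then $(\hat A,\hat B)$ is stabilizable and $r_H>1$. By (6), this is the last condition in (2).

Finally, let $r_Q\le1$. If $H$ is singular somewhere on $\mathbb T$, then $\hat\Theta$ is the required plant. Otherwise $r_H\le\sqrt{d+1}$ by Theorem 4.2, and Lemma 4.1 applies. $\blacksquare$

We turn to real constant coefficients. Let $s=\min\{|z_0-1|,|z_0+1|\}$ and define

$$\eta=\frac{s\,|\xi^*X_0|}{|\xi^*(z_0X_0-\hat\Theta Z)|}=\frac{s\,|\xi^*X_0|}{r_H}.$$

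This is a quality factor of the signal $\xi^*x(t)$. It is large only when the fitted signal is a narrowband oscillation, relative to the distance of its frequency from $0$ and $\pi$.

**Theorem 4.4.** Let Assumptions 3.1 and 3.2 hold, and let $(\hat A,\hat B)$ be stabilizable. Then

$$
\begin{aligned}
r_{\mathbb R}&\le(1+\eta)\,r_H\le(1+\eta)\sqrt\kappa\;r_Q,\\
r_L&\le(1+6\sqrt\eta)\,r_H\le(1+6\sqrt\eta)\sqrt\kappa\;r_Q .
\end{aligned}
$$

*Proof of Theorem 4.4.* By (9), it suffices to prove the first inequality in each line. Let $h=G^{1/2}J^\top\xi$, so that $s|h|=\eta r_H$. For every $z$,

$$
\begin{aligned}
\xi^*F(z)G^{1/2}&=\rho^*+(z-z_0)h^*,\\
\xi^\top F(z)G^{1/2}&=\rho^\top+(z-\bar z_0)h^\top.
\end{aligned}\tag{12}
$$

Let $z_1\in\{1,-1\}$ be nearest to $z_0$. By (12), $\xi^*H(z_1)\xi\le(1+\eta)^2r_H^2$. The real matrix $H(z_1)-(1+\eta)^2r_H^2DD^\top$ is therefore not positive definite, so its quadratic form is nonpositive at some nonzero real vector. Applying the rank-one construction of Lemma 4.1 to that vector gives a real plant in $\Sigma_{(1+\eta)r_H}$ with uncontrollable eigenvalue $z_1$.

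This proves the bound on $r_{\mathbb R}$. Since $r_L\le r_{\mathbb R}$, it also proves the bound on $r_L$ when $\eta\le36$.

Assume now that $\eta>36$, so $0<s\le\sqrt2$. Let an LTI controller stabilize $\Sigma_r$ for some $r>0$. Connect it to $x(t+1)=\hat\Theta v(t)+De(t)$, and let $M$ be the transfer matrix from $e$ to $G^{-1/2}v$. Then $M$ is real, stable and strictly proper, and $F(z)G^{1/2}M(z)=D$. Robust stability implies

$$\det(I-\Delta M(z))\ne0\quad\text{for all }|z|\ge1\text{ and real }\Delta\text{ with }\|\Delta\|\le r.\tag{13}$$

We estimate $M$ from both sides at the point

$$z=(1+\delta)z_0,\qquad\delta=\min\Big\{\frac s5,\ \frac r{8|h|}\Big\}.$$

*Upper estimate.* Let $a,b$ be real unit vectors. Taking $\Delta$ proportional to $ba^\top$ in (13) shows that $r\,a^\top Mb$ satisfies the hypothesis of Lemma 2.3. Since $|\operatorname{Im}z_0|\le s$ and $\delta\le s/5\le\sqrt2/5$,

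$$r|a^\top M(z)b|\le\max\Big\{1,\frac{2(1+\delta)s}{\delta(2+\delta)}\Big\}\le\frac{9s}{8\delta}.$$

This bounds the norms of both the real and the imaginary part of $M(z)$. Hence

$$\|M(z)\|\le\frac{9s}{4\delta r}.\tag{14}$$

*Lower estimate.* Put $\nu=M(z)g$, and suppose that $|\nu|\le1/(2r_H)$. From (12),

$$\delta z_0\,h^*\nu=1-\rho^*\nu,\qquad(z-\bar z_0)h^\top\nu=g^\top g-\rho^\top\nu .$$

Also $|z-\bar z_0|\ge2|\operatorname{Im}z_0|\ge\sqrt2\,s$. Therefore

$$|h^*\nu|\ge\frac1{2\delta},\qquad|h^\top\nu|\le\frac3{2\sqrt2\,s}\le\frac1{4\delta}.$$

The real-linear map $c\mapsto(h^*\nu)c+(h^\top\nu)\bar c$ is consequently invertible, and it takes the value $g$ at some $c$ with $|c|\le4\delta$. The matrix $\Delta=ch^*+\bar ch^\top$ is real, has norm at most $8\delta|h|\le r$, and satisfies $\Delta M(z)g=g$. This contradicts (13). Thus $\|M(z)\|>1/(2r_H)$.

Together with (14), this gives $r<9r_Hs/(2\delta)$. If $\delta=s/5$, then $r<22.5\,r_H<6\sqrt\eta\,r_H$. Otherwise $r^2<36\,r_Hs|h|=36\,\eta r_H^2$. In both cases $r<6\sqrt\eta\,r_H$. $\blacksquare$

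Inequality (8) holds at every frequency and in every disturbance direction. This gives a performance guarantee against controllers that know both the plant and the future disturbance.

**Theorem 4.5.** Under the hypotheses of Theorem 4.4, suppose that $r_H>\sqrt\kappa$. Let $\Theta\in\Sigma_1$ and $w\in\ell_2(\mathbb Z)$. Let $v$ be the square-summable trajectory of (4) under $u=K_\star x$, and let $v'$ be any square-summable trajectory of the same plant with the same $w$. Then

$$\|G^{-1/2}v\|_{\ell_2}\le\sqrt\kappa\,\frac{r_H+1}{r_H-\sqrt\kappa}\,\|G^{-1/2}v'\|_{\ell_2}.$$

In particular, on every consistent plant, the $H_\infty$ and $H_2$ norms of the channel $w\to G^{-1/2}v$ are within this factor of their optimal values for that plant.

*Proof of Theorem 4.5.* Write $\Theta=\hat\Theta+D\Delta G^{-1/2}$ with $\|\Delta\|\le1$. Let $f$, $f'$ and $\tilde w$ be the Fourier transforms of $G^{-1/2}v$, $G^{-1/2}v'$ and $w$.

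The closed loop satisfies $f=G^{-1/2}T(D\Delta f+E\tilde w)$, so (8) gives

$$|f|\le\sqrt\kappa\,\big(|f|/r_H+|H^{-1/2}E\tilde w|\big).$$

The other trajectory satisfies $E\tilde w=(FG^{1/2}-D\Delta)f'$. Since $\|H^{-1/2}FG^{1/2}\|=1$,

$$|H^{-1/2}E\tilde w|\le(1+1/r_H)|f'|.$$

Combine the two inequalities and apply Parseval's identity. The $H_\infty$ claim follows by taking the supremum over $w$, and the $H_2$ claim by summing over unit impulses. $\blacksquare$

## V. EXAMPLES

In all examples the recorded disturbance is zero and $\Phi=1$. In the first two, $p=m=B_w=1$.

### A. The factor $d+1$ is sharp for every lag

Consider

$$y(t)=a\,y(t-l)+u(t)+w(t),\qquad a>0.$$

Start from rest, apply $u(0)=1$, $u(l)=-a$ and zero otherwise, and take $N=2l+1$. The output is a unit impulse and the record is closed.

Put $\sigma(t)=(y(t)-u(t))/a=y(t-l)+w(t)/a$. The $2l+1$ quantities

$$u(t)+a\,y(t-l),\qquad y(t-1),\dots,y(t-l),\qquad\sigma(t-1),\dots,\sigma(t-l)$$

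are coordinates for $v(t)$. Along the record they run through the unit vectors. Thus $d=2l$, and $|G^{-1/2}v|^2$ is the sum of their squares.

Under any stabilizing gain, a unit impulse in $w$ produces $y(0)=1$ and $\sigma(l)=1$. The squared $H_2$ norm of $w\to G^{-1/2}v$ is therefore at least $d$, and so is the squared $H_\infty$ norm. By Lemma 2.1, $r_Q^2\le1/d$.

On the other hand, $D^\top H(z)^{-1}D$ is the minimum of $|G^{-1/2}v|^2$ subject to $F(z)v=D$. This is a minimum over the sinusoidal trajectories with $w(t)=z^t$. The trajectory with $y(t)=\beta z^t$ has cost

$$|\beta-1|^2+l|\beta|^2+l|z^{-l}\beta+1/a|^2.$$

For $\beta=1/(d+1)$, this tends to $d/(d+1)$ as $a\to\infty$, uniformly on $\mathbb T$. With Lemma 4.1 and Theorem 4.2, we conclude that

$$r_{\mathbb C}^2/r_Q^2=r_H^2/r_Q^2\longrightarrow d+1 .$$

Rescaling $\Phi$ shows that no smaller factor is valid in (2). Since $r_{\mathbb R}\ge r_{\mathbb C}$, the gap is at least as large for real plants.

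### B. Both exponents of $\eta$ are sharp

Let $l=1$ and $0<\varepsilon\le1/4$. Record one period, $N=4$, of

$$u(t)=\cos(\pi t/2)+\varepsilon,\qquad y(t)=-u(t-1).$$

The record is closed and $d=2$. The plants in $\Sigma_r$ and $\Sigma_r^{\mathbb C}$ are

$$y(t)=\alpha y(t-1)+(\beta-1)u(t-1)+\gamma\big(u(t)-y(t-1)\big)+w(t),$$

with real and complex coefficients, respectively, subject to

$$2|\alpha|^2+2|\beta|^2+4\varepsilon^2|2\gamma-\alpha+\beta|^2\le r^2.$$

The eigenvalues are $0$ and $\alpha-\gamma$. When nonzero, the latter is uncontrollable exactly if $\gamma^2-\alpha\gamma+1-\beta=0$. The choice $\alpha=\beta=0$, $\gamma=j$ shows that $r_H=r_{\mathbb C}\le4\varepsilon$. For real coefficients and $r\le1$ the discriminant is negative, so $r_{\mathbb R}\ge1$.

Now take $r=\sqrt\varepsilon$ and the controller $u(t)=(1-r)y(t-1)$. The closed-loop polynomial is

$$z^2-(\alpha-\gamma r)z+(1-\beta)(1-r).$$

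On $\Sigma_r$, its constant term lies in $(0,1)$, and $|\alpha-\gamma r|\le r/\sqrt2+1/4+\varepsilon/2<1$. It is therefore Schur, and $r_L\ge\sqrt\varepsilon$.

Finally, expanding the record in its three harmonics gives

$$H(z)=4\varepsilon^2|z-1|^2b_0b_0^\top+|z-j|^2bb^*+|z+j|^2\bar b\,b^\top,$$

where $b_0=\operatorname{col}(-1,1)$ and $b=\operatorname{col}(1,-j)$. Any two of $b_0,b,\bar b$ are independent, so $H\succeq c\,\varepsilon^2I$ on $\mathbb T$ for an absolute constant $c>0$. Hence $\eta=O(1/\varepsilon)$, whereas

$$\frac{r_L}{r_Q}\ge\frac1{4\sqrt\varepsilon},\qquad\frac{r_{\mathbb R}}{r_Q}\ge\frac1{4\varepsilon}.$$

The exponents $1/2$ and $1$ in Theorem 4.4 cannot be reduced.

### C. The boundary term is needed

Consider scalar input-state data from $x(t+1)=ax(t)+u(t)+w(t)$, with $a>1$, $x(0)=0$ and $U=(1\ \ 0)$. Then

$$G=I,\qquad H(z)=|z-a|^2+1,\qquad\tau=\frac{a^2}{\sqrt{a^4+4}},\qquad r_H^2=(a-1)^2+1.$$

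A stabilizing gain has $|K|>a-1$, so $r_Q^{-2}\ge(a-1)^2+1$. As $a\to\infty$, both the resulting lower bound on $r_H^2/r_Q^2$ and the upper bound $2/(1-\tau)$ are asymptotic to $a^4$. The dependence on $\tau$ in Theorem 4.2 is thus asymptotically attained.

Next, assemble $Z=I$ from $d+1$ separate one-step experiments on a plant with $B=E=e_1$ and $A$ equal to twice the cyclic shift. For $r<1$, every member of $\Sigma_r^{\mathbb C}$ arises from this controllable pair by state feedback and a nonzero input scaling. Hence $r_{\mathbb C}\ge1$.

For a fixed gain, $\det(A+(1+\delta)BK)=\pm2^d+(1+\delta)c$ for some real $c$. Stability for $\delta=0$ forces $|c|>2^d-1$, and stability for $\delta=\pm r$ forces $r|c|<1$. Therefore $r_{\mathbb C}/r_Q\ge2^d-1$, although $\|A\|=2$ and $G=I$.

## VI. CONCLUSIONS

For closed trajectories satisfying the rank and energy assumptions, informativity for quadratic stabilization is equivalent to a Hautus test, up to the sharp factor $d+1$ in noise energy. Against complex or dynamic coefficient errors, no controller tolerates a radius more than $\sqrt{d+1}$ times that of the matrix S-lemma design. The same holds for one Riccati gain computed without a noise model.

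For real constant coefficients, an improvement beyond this order requires a large quality factor $\eta$. In the worst case it grows as $\sqrt\eta$ for LTI controllers, and as $\eta$ for individual stabilizability. A comparable analysis for arbitrary supply rates is not given here.
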